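\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\bs}{\boldsymbol}
\newcommand{\efq}{\mathbb{F}_q}
\newcommand{\bk}{\bs{k}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bt}{\bs{t}}
\newcommand{\bl}{\bs{l}}
\newcommand{\bA}{\bs{A}}
\newcommand{\gk}{g_{\bk}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cp}{cp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[A function plus a random diagonal map]{The average entropy of a function plus a random diagonal map on $\mathbb{F}_q^n$: the sharp Shannon bound and improved R\'enyi bounds for even $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f\colon\efq^n\to\efq^n$ be arbitrary and let $\bA$ be uniform on $\efq^n$. Shany and Zamir proved that, on average over $\bk$, the Shannon and (order two) R\'enyi entropies of $f(\bA)+(k_1A_1,\ldots,k_nA_n)$ are within $n\log_2(2-1/q)$ bits of $\log_2(q^n)$. For the Shannon entropy, we reduce this loss to the optimal $n(1-1/q)$ and characterize equality. For the R\'enyi entropy, their bound is tight when $q$ is odd. We improve it by an amount linear in $n$ for every even $q$, and we give a single-letter formula for the optimal loss per coordinate when $q=2$ or $q$ is a sufficiently large power of $2$. For $q=2$, this loss is about $0.56$ bits.
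\end{abstract}

\maketitle

\section{Introduction}

Fix a prime power $q$, an integer $n\geq1$ and a function $f\colon\efq^n\to\efq^n$. For $\bk\in\efq^n$, put
$$
\gk(\bx):=f(\bx)+\bk\odot\bx,\qquad \bk\odot\bx:=(k_1x_1,\ldots,k_nx_n).
$$
A single map $\gk$ can destroy all the entropy of a uniform input $\bA$. Exactly how much entropy can be destroyed on average over $\bk$?

The answer depends on the entropy used. For a finitely valued random variable $B$, write $H(B)$ for the {\it Shannon entropy},\footnote{We write $\log$ for the binary logarithm and $\ln$ for the natural one.} and let $\cp_\alpha(B):=\sum_b\Pr(B=b)^\alpha$. Thus $\cp_2(B)$ is the {\it collision probability}, and $H_2(B):=-\log\cp_2(B)\leq H(B)$ is the {\it R\'enyi entropy}. Shany and Zamir \cite{SZ} showed that for uniform $\bA$ the average of $\cp_2(\gk(\bA))$ is at most $(2-1/q)^n/q^n$, and deduced that
\begin{equation}\label{eq:SZ}
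\frac1{q^n}\sum_{\bk}H_2(\gk(\bA))\geq\log(q^n)-n\log\Big(2-\frac1q\Big).
\end{equation}
For odd $q$, their example $f(\bx)=(x_1^2,\ldots,x_n^2)$ attains \eqref{eq:SZ}. However, it loses only $n(1-1/q)$ bits of Shannon entropy, and for even $q$ it loses only $n(1-1/q)$ bits of R\'enyi entropy as well. This leaves two gaps that grow linearly with $n$. We are not aware of earlier work narrowing either of them.

The question comes from a channel with side information studied by Zamir \cite{Zamir}. For $n=1$ the maps $g_k$ form a universal hash family, so the Leftover Hash Lemma applies, as does its version for orders between $1$ and $2$ in \cite{Hay}. For $n>1$ the family need not be universal. A related problem has been solved for $q=2$: the largest possible average of $\max_{\by}\Pr(\gk(\bA)=\by)$ is the classical value of the $n$-fold CHSH game. Ambainis \cite{Amb} found its exponential rate, $(1+\sqrt5)/4$, using a relaxation of Dinur and Steurer \cite{DS} and a construction of Barak et al.\ \cite{Bar}.

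We prove three theorems. The first closes the gap for the Shannon entropy, and allows any input distribution.

\begin{theorem}\label{thm:shannon}
For all $q$, $n$, $f$ and every random variable $\bA$ on $\efq^n$,
\begin{equation}\label{eq:shannon}
\frac1{q^n}\sum_{\bk}H(\gk(\bA))\geq H(\bA)-n\Big(1-\frac1q\Big).
\end{equation}
Moreover, for $1<\alpha\leq2$ and $C_\alpha:=\frac1q+(1-\frac1q)2^{\alpha-1}$,
\begin{equation}\label{eq:alpha}
\frac1{q^n}\sum_{\bk}\cp_\alpha(\gk(\bA))\leq C_\alpha^n\cp_\alpha(\bA).
\end{equation}
For uniform $\bA$, equality holds in \eqref{eq:shannon} if and only if each component $f_i$ is a function of $x_i$ alone whose graph has no three collinear points. In that case \eqref{eq:alpha} is an equality too.
\end{theorem}

By Lemma 3 of \cite{Zamir}, the channel $Y=X+S_1S_2$ over $\efq$, with independent uniform states $S_1$ known to the encoder and $S_2$ known to the decoder, has capacity $\log q-\inf_{n,f}\frac1{nq^n}\sum_{\bk}H(\gk(\bA))$, where $\bA$ is uniform. So this capacity, bounded there by one bit, is exactly $1-1/q$.

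The second theorem improves \eqref{eq:SZ} itself for every field where it was not known to be tight.

\begin{theorem}\label{thm:even}
If $q$ is even and $\bA$ is uniform, then for all $n$ and $f$,
$$
\frac1{q^n}\sum_{\bk}H_2(\gk(\bA))\geq\log(q^n)-n\log\Big(2-\frac1q\Big)+\frac{n}{4000\,q^2(2+\ln q)}.
$$
\end{theorem}

The third theorem involves an optimization over a single coordinate. For $\phi\colon\efq\to\efq$ and nonnegative weights $w=(w_x)_{x\in\efq}\neq0$, let
$$
Q_k(\phi,w):=\sum_y\Big(\sum_{x:\,\phi(x)+kx=y}w_x\Big)^2,\qquad
\Phi(s):=\max_{\phi,w}\frac{\sum_kQ_k(\phi,w)^s}{\sum_xw_x^{2s}},
$$
$$
D(s):=\frac1s\log\Phi(s)-\log q,\qquad D_q:=\min_{1/2\leq s\leq1}D(s).
$$
Two distinct values of $x$ collide for exactly one $k$, and therefore
$$
\sum_kQ_k(\phi,w)=T(w):=(q-1)\sum_xw_x^2+\Big(\sum_xw_x\Big)^2.
$$
In particular, $D(1)=\log(2-1/q)$ is the constant in \eqref{eq:SZ}.

\begin{theorem}\label{thm:exact}
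There is an absolute constant $q_0$ such that if $q=2$, or $q\geq q_0$ is even, then for uniform $\bA$ and all $n$ and $f$,
$$
\frac1{q^n}\sum_{\bk}H_2(\gk(\bA))\geq\log(q^n)-nD_q.
$$
\end{theorem}

The next proposition shows that $D_q$ cannot be lowered, and estimates its size.

\begin{proposition}\label{prop:tight}
For every $q$ and $\varepsilon>0$ there are $n$ and $f$ such that, for uniform $\bA$,
$$
\frac1{q^n}\sum_{\bk}H_2(\gk(\bA))\leq\log(q^n)-n(D_q-\varepsilon).
$$
Furthermore, $0.558<D_2<0.561$, and for even $q$,
$$
\frac1{4000\,q^2(2+\ln q)}\leq\log\Big(2-\frac1q\Big)-D_q=O\Big(\frac1{q^{3/2}\log q}\Big).
$$
\end{proposition}

Hence for $q=2$ and for all large even $q$, neither \eqref{eq:SZ} nor the quadratic example gives the right constant. For $q=2$ they give $0.584\ldots$ and $0.5$, while the optimal constant is
$$
D_2=\min_{1/2\leq s\leq1}\ \max_{0\leq t\leq1}\ \frac1s\log F_s(t)-1,\qquad
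F_s(t):=\frac{(1+t)^{2s}+(1+t^2)^s}{1+t^{2s}}.
$$
We have not computed $q_0$, and we do not know whether Theorem \ref{thm:exact} holds for even $q$ with $4\leq q<q_0$.

\section{Proof of Theorem \ref{thm:shannon}}

We replace input coordinates by output coordinates one at a time. For the Shannon entropy, this is the telescoping argument familiar from the entropy characterization problem \cite[Ch.~15]{CK}. Each step uses the following lemma.

\begin{lemma}\label{lem:one}
Let $(X,B)$ be a random pair in $\efq^2$, let $K$ be uniform on $\efq$ and independent of it, and put $P:=(K,B+KX)$. Then for $1<\alpha\leq2$,
$$
\cp_\alpha(P)\leq q^{1-\alpha}C_\alpha\cp_\alpha(X),\qquad H(P)\geq H(X)+\log q-\Big(1-\frac1q\Big).
$$
The second inequality is strict unless $B$ is a function of $X$.
\end{lemma}

\begin{proof}
Suppose first that $B=\phi(X)$. Let $N(k,x)$ count the $x'$ with $\phi(x')+kx'=\phi(x)+kx$. Each $x'\neq x$ is counted for exactly one $k$, so
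\begin{equation}\label{eq:N}
\sum_k\big(N(k,x)-1\big)=q-1.
\end{equation}
By concavity, $N^{\alpha-1}\leq1+(2^{\alpha-1}-1)(N-1)$ for every positive {\it integer} $N$. Applying H\"older's inequality on each fiber, we get
$$
\cp_\alpha(P)\leq q^{-\alpha}\sum_x\Pr(X=x)^\alpha\sum_kN(k,x)^{\alpha-1}\leq q^{1-\alpha}C_\alpha\cp_\alpha(X).
$$
Taking logarithms, dividing by $1-\alpha$ and letting $\alpha\downarrow1$ gives the bound on $H(P)$.

In general, draw the values $\phi(x)$ independently, each from the law of $B$ given $X=x$ (arbitrarily if $\Pr(X=x)=0$). The law of $P$ is the resulting mixture of the laws just treated, and $\cp_\alpha$ is convex while $H$ is strictly concave. If $B$ is not a function of $X$, the mixture involves two functions $\phi$ that differ only at one point in the support of $X$. They give different laws for $P$, so the entropy bound is strict.
\end{proof}

Let $\bs K$ be uniform on $\efq^n$ and independent of $\bA$. Put $P_i:=(K_i,f_i(\bA)+K_iA_i)$ and $Z_j:=(P_1,\ldots,P_j,A_{j+1},\ldots,A_n)$. Condition on the $n-1$ entries common to $Z_{j-1}$ and $Z_j$, and apply the lemma with $(X,B,K)=(A_j,f_j(\bA),K_j)$. This gives
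$$
\cp_\alpha(Z_j)\leq q^{1-\alpha}C_\alpha\cp_\alpha(Z_{j-1}),\quad H(Z_j)\geq H(Z_{j-1})+\log q-\Big(1-\frac1q\Big).
$$
Since $Z_0=\bA$ and $Z_n$ is a rearrangement of $(\bs K,g_{\bs K}(\bA))$, both \eqref{eq:shannon} and \eqref{eq:alpha} follow.

Now let $\bA$ be uniform, and suppose that \eqref{eq:shannon} is an equality. If $n\geq2$, equality in step $j=2$ makes $f_2(\bA)$ a function of $(P_1,A_2,\ldots,A_n)$. Two inputs that differ only in the first coordinate give the same $P_1$ for a suitable value of $K_1$. Hence $f_2$ does not depend on $x_1$. The coordinates may be taken in any order, so each $f_i$ depends on $x_i$ alone.

For any $f$ of this form, the average loss of Shannon entropy is $\sum_iq^{-2}\sum_{k,x}\log N_i(k,x)$, where $N_i$ is the function $N$ for $\phi=f_i$. For positive integers $N$ we have $\log N\leq N-1$, with equality exactly when $N\leq2$. By \eqref{eq:N}, this gives the stated condition. When all $N_i\leq2$, the estimates for $\cp_\alpha$ are equalities in each of the independent coordinates. \qed

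\section{Proof of Theorem \ref{thm:even}}\label{sec:even}

For even $q$, the integers $Q_k(\phi,1)$ are even, while their mean $2q-1$ is odd. So Jensen's inequality is strict when $n=1$. To obtain a gain in every coordinate we pass to nonnegative vectors, an idea taken from \cite{DS}. We also introduce random multipliers $\xi$, which impose a cost on mixing different functions $\phi$.

From now on $\bA$ is uniform, $1/2\leq s\leq1$ and $\tau:=1-s$. An {\it array} is a family $u=(u_{x,a})_{x,a\in\efq}$ of vectors with nonnegative entries in a Euclidean space $\mathbb R^\Omega$, with $\Omega$ finite. Put
$$
Q_k(u):=\sum_y\Big\|\sum_xu_{x,y-kx}\Big\|^2.
$$
Let $\xi=(\xi_a)_{a\in\efq}$ be a nonnegative random vector with $\E\,\xi_a^{2s}=1$ for all $a$, and put
$$
\cN(u):=\sum_x\E\Big\|\sum_a\xi_au_{x,a}\Big\|^{2s}.
$$

\begin{lemma}\label{lem:tensor}
If $\sum_kQ_k(u)^s\leq\Lambda\,\cN(u)$ for all arrays $u$, then for all $n$ and $f$,
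$$
\frac1{q^n}\sum_{\bk}H_2(\gk(\bA))\geq\log(q^n)-n\Big(\frac1s\log\Lambda-\log q\Big).
$$
\end{lemma}

\begin{proof}
For $w\colon\efq^n\to[0,\infty)$, let $Q_{\bk}(f,w):=\sum_{\by}\big(\sum_{\gk(\bx)=\by}w(\bx)\big)^2$. We show by induction that
\begin{equation}\label{eq:tensor}
\sum_{\bk}Q_{\bk}(f,w)^s\leq\Lambda^n\sum_{\bx}w(\bx)^{2s}.
\end{equation}
The case $n=0$ is trivial. For $n\geq1$, write $f=(f_1,f')$ and fix $\bk'\in\efq^{n-1}$. Define an array with $\Omega=\efq^{n-1}$ by letting $u_{x,a}(\by')$ be the sum of $w(x,\bx')$ over all $\bx'$ with
$$
f_1(x,\bx')=a,\qquad f'(x,\bx')+\bk'\odot\bx'=\by'.
$$
Then $Q_k(u)=Q_{(k,\bk')}(f,w)$ and
$$
\Big\|\sum_a\xi_au_{x,a}\Big\|^2=Q_{\bk'}\big(f'(x,\cdot),\ \xi_{f_1(x,\cdot)}w(x,\cdot)\big).
$$
Apply the hypothesis, sum over $\bk'$, and use induction for each $x$ and each value of $\xi$. This bounds the left side of \eqref{eq:tensor} by $\Lambda^n\sum_{\bx}\E\,\xi_{f_1(\bx)}^{2s}w(\bx)^{2s}$, as required.

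Finally, $\cp_2(\gk(\bA))=q^{-2n}Q_{\bk}(f,1)$. By \eqref{eq:tensor} and Jensen's inequality, the average of $\log Q_{\bk}(f,1)$ is at most $\frac ns\log\Lambda$.
\end{proof}

We fix some notation for a nonzero array $u$. Let
$$
v_x:=\sum_au_{x,a},\qquad w_x:=\|v_x\|,\qquad v:=\sum_xv_x,\qquad e:=v/\|v\|.
$$
Expanding the squares gives an identity that is also valid for signed vectors:
\begin{equation}\label{eq:sum}
\sum_kQ_k(u)=q\sum_{x,a}\|u_{x,a}\|^2+\|v\|^2-\sum_x\|v_x\|^2.
\end{equation}
Let $\phi(x)$ be an $a$ that maximizes $\|u_{x,a}\|$, and put
$$
r_x:=v_x-u_{x,\phi(x)},\quad b_x:=w_x^2-\sum_a\|u_{x,a}\|^2,\quad h_x:=w_x^2-\|u_{x,\phi(x)}\|^2.
$$
Write $b:=\sum b_x/\sum w_x^2$ and $h:=\sum h_x/\sum w_x^2$. The vectors $u_{x,a}$ have nonnegative inner products, so
$$
0\leq b_x\leq h_x\leq w_x^2,\qquad \sum_{a\neq\phi(x)}\|u_{x,a}\|^2\leq\|r_x\|^2\leq\ip{r_x}{v_x}\leq h_x.
$$

For $0<\theta<1$, let $\xi$ be the all-ones vector with probability $1-\theta$, and otherwise $q^{1/(2s)}$ times a uniformly chosen standard basis vector. Then $\cN$ becomes
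$$
\cN_\theta(u):=(1-\theta)\sum_xw_x^{2s}+\theta\sum_{x,a}\|u_{x,a}\|^{2s}.
$$
If $w_x>0$, then $\sum_a\|u_{x,a}\|^{2s}\geq(w_x^2-b_x)(w_x^2-h_x)^{-\tau}$. Since $(1-t)^{-\tau}\geq1+\tau t$, it follows that
\begin{equation}\label{eq:penalty}
\cN_\theta(u)\geq\sum_xw_x^{2s}+\theta\sum_{x:\,w_x>0}w_x^{-2\tau}\big(\tau h_x-(1+\tau)b_x\big).
\end{equation}
We also use the weighted arithmetic--geometric mean inequality in the form
\begin{equation}\label{eq:amgm}
z^s\leq(2s-1)z+2\tau\sqrt z=1+s(z-1)-\tau(\sqrt z-1)^2\qquad(z\geq0).
\end{equation}

To prove the theorem, take $L:=2+\ln q$, $\tau:=1/(10L)<0.04$ and $\theta:=0.1$. Scale $u$ so that $\sum w_x^2=q$, and put
$$
\rho_k:=\frac{Q_k(u)}{2q-1},\qquad\kappa:=\frac1q\sum_k(\sqrt{\rho_k}-1)^2,\qquad\sigma:=\frac1q\sum_x\|v_x-e\|^2.
$$
Then $\|v\|=q(1-\sigma/2)$, so by \eqref{eq:sum} the mean of $\rho_k$ is at most $1-b/2-\sigma/4$. By \eqref{eq:amgm},
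\begin{equation}\label{eq:left}
\frac1q\sum_k\rho_k^s\leq1-0.48\,b-0.24\,\sigma-\tau\kappa.
\end{equation}

Next we estimate the terms of \eqref{eq:penalty}. Taylor's theorem gives $t^2\ln t^2\leq t^2-1+L(t-1)^2$ on $[0,\sqrt q]$. Also $t^{2s}\geq t^2-\tau t^2\ln t^2$ and $\frac1q\sum(w_x-1)^2\leq\sigma$. Hence $\frac1q\sum w_x^{2s}\geq1-0.1\,\sigma$. Further, $w_x^{-2\tau}\geq q^{-\tau}\geq0.9$, and considering $w_x\geq1/2$ and $w_x<1/2$ separately shows that $w_x^{-2\tau}b_x\leq4^\tau(b_x+(w_x-1)^2)$. As $(1+\tau)4^\tau\leq1.1$, we obtain
$$
\frac1q\cN_\theta(u)\geq1-0.1\,\sigma+0.09\,\tau h-0.11(b+\sigma).
$$
Together with \eqref{eq:left}, this gives
\begin{equation}\label{eq:diff}
\frac1q\cN_\theta(u)-\frac1q\sum_k\rho_k^s\geq\tau\big(\kappa+0.09(\sigma+h)\big).
\end{equation}

It remains to use parity. Let $u^0_{x,a}$ be $e$ if $a=\phi(x)$, and $0$ otherwise. Then $Q_k(u^0)$ is the sum of the squares of integers adding up to $q$, so it is even. Therefore $\sqrt{Q_k(u^0)/(2q-1)}$ differs from $1$ by at least $1/(4q)$. On the other hand, $\sum_a\|u_{x,a}-u^0_{x,a}\|^2\leq2\|v_x-e\|^2+3h_x$, so \eqref{eq:sum} gives
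$$
\frac1q\sum_kQ_k(u-u^0)\leq3q(\sigma+h)\leq2(2q-1)(\sigma+h).
$$
Each $\sqrt{Q_k}$ is a seminorm. By the triangle and Cauchy--Schwarz inequalities,
$$
\frac1{16q^2}\leq\big(\sqrt\kappa+\sqrt{2(\sigma+h)}\big)^2\leq24\big(\kappa+0.09(\sigma+h)\big).
$$
Thus the right side of \eqref{eq:diff} is at least $\gamma:=\tau/(384q^2)$. Since $\frac1q\sum\rho_k^s\leq1$, Lemma \ref{lem:tensor} applies with $\Lambda=(2q-1)^s/(1+\gamma)$. The theorem follows from $\frac1s\log(1+\gamma)\geq\gamma$. \qed

\section{Proof of Theorem \ref{thm:exact}}

Let $s$ minimize $D$. If $s=1$, the assertion is \eqref{eq:SZ}, so assume $\tau>0$. By Lemma \ref{lem:tensor}, it suffices to find $\xi$ for which every array satisfies
\begin{equation}\label{eq:goal}
\sum_kQ_k(u)^s\leq\Phi(s)\,\cN(u).
\end{equation}
Weights supported on one point show that $\Phi(s)\geq q$. Hence $\tau\log q\leq D(s)\leq D(1)<1$, that is, $q^\tau<2$. We keep the notation of Section \ref{sec:even}.

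\subsection{Large even $q$}
Here $q$ is even and sufficiently large, and all implied constants are absolute. We first show that $\Phi(s)$ is close to the upper bound given by Jensen's inequality.

\begin{lemma}\label{lem:flat}
Let $\Phi_0:=\max_wq^\tau T(w)^s/\sum_xw_x^{2s}$. Then $\Phi(s)\geq\Phi_0-O(\tau q^{-1/2})$.
\end{lemma}

\begin{proof}
We find the shape of a maximizer $w$ by an argument familiar from hypercontractivity (cf.\ \cite{Wol}). This $w$ also maximizes $G(w):=q^\tau T(w)^s-\Phi_0\sum w_x^{2s}$. At $w$, the derivative $\partial G/\partial w_x$ is a positive multiple of $p(w_x)$, where
$$
p(t):=(q-1)t+\sum_xw_x-ct^{2s-1}
$$
for some $c>0$. Since $p(0)>0$, each $w_x$ is a positive root of $p$. The function $p$ is strictly convex, so it has at most two roots, and if it has two then $p'>0$ at the larger one. That root cannot occur in two coordinates, because changing them by $+\varepsilon$ and $-\varepsilon$ would increase $G$ to second order. After scaling, $w$ therefore equals $1$ except at one point $x_0$, where it equals $1+t$ with $t\geq0$. By symmetry, we may choose $x_0$ freely.

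Take $V\subset\efq^*$ of size $m:=\lfloor\sqrt q\rfloor$, and $x_0\notin V\cup\{0\}$. Let $\phi(x):=0$ on $V$ and $\phi(x):=x^2$ elsewhere. Then $Q_0(\phi,1)=q+m^2+m=2q+O(m)$.

For $k\neq0$, the equation $x^2+kx=y$ has $1+\chi(y/k^2)$ solutions, where $\chi(z):=(-1)^{\operatorname{Tr}z}$ and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Passing from $x^2$ to $\phi$ replaces the values $z^2+kz$, $z\in V$, by $kz$. Expanding the sum of squared fiber sizes gives
$$
Q_k(\phi,1)=2q+2\sum_{z\in V}\chi(z/k)+c_k-2c'_k,
$$
where $c_k$ and $c'_k$ count the pairs $(z,z')\in V^2$ with $z+z'=k$ and with $z^2+kz=kz'$, respectively. Each of these two sequences is bounded by $m$ and has sum at most $m^2$. By orthogonality, the squares of the character sums add up to at most $qm$. Hence $\sum_k(Q_k(\phi,1)-2q)^2=O(q^{3/2})$.

With $N$ as in the proof of Lemma \ref{lem:one}, we have $Q_k(\phi,w)=Q_k(\phi,1)+2tN(k,x_0)+t^2$. Here $N(k,x_0)\leq3$, and $N(k,x_0)=2$ for all but at most $2m+1$ values of $k$. The mean $\bar Q=T(w)/q$ of $Q_k(\phi,w)$ is at least $q+t^2$, so
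$$
\sum_k\Big(\frac{Q_k(\phi,w)}{\bar Q}-1\Big)^2=O\Big(\frac{q^{3/2}+t^2q^{1/2}}{(q+t^2)^2}\Big)=O(q^{-1/2}).
$$
Taylor's theorem now gives $\sum_kQ_k(\phi,w)^s\geq q\bar Q^s(1-O(\tau q^{-3/2}))$. Since $q\bar Q^s=q^\tau T(w)^s$ and $\Phi_0\leq2q$, the lemma follows.
\end{proof}

Take $\theta:=2^{-10}$, and let $\Lambda$ be the supremum of $\sum_kQ_k(u)^s/\cN_\theta(u)$ over nonzero arrays. The ratio depends continuously on the Gram matrix of $u$. The Gram matrices of trace $1$ form the convex hull of the compact set $\{zz^{\mathsf T}:z\in[0,\infty)^{q^2},\ \|z\|=1\}$, so the supremum is attained. Scalar arrays supported on the graph of a function show that $\Lambda\geq\Phi(s)\geq q$. We must show that $\Lambda\leq\Phi(s)$.

Fix a maximizing array $u$, with its associated $\phi$ and $w$, scaled so that $\sum w_x^2=1$. Write
$$
Q_k:=Q_k(u),\qquad R_k:=Q_k(\phi,w),\qquad\bar Q:=\frac1q\sum_kQ_k,\qquad W:=\sum_xw_x^{2s}.
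$$
By \eqref{eq:sum},
$$
J:=\sum_k(R_k-Q_k)=qb+\Big(\sum_xw_x\Big)^2-\|v\|^2\geq qb.
$$
We have $1\leq W\leq2$, $1\leq\|v\|^2\leq q$, $0<Q_k\leq\|v\|^2$ and $q\leq T(w)\leq2q$. In particular $\bar Q\leq2$, and hence $\Lambda\leq4q$.

{\it Step 1: no weight is very small.} Fix $x$, and add $te/q$ to $u_{x,a}$ for every $a$. At $t=0$, the right derivative of $\sum Q_k^s$ is $\sum_k2sQ_k^{-\tau}\|v\|/q\geq s\|v\|$, and that of $\cN_\theta$ is at most $2sw_x^{2s-1}$. Maximality gives $w_x^{2s-1}\geq\|v\|/(8q)$. For large $q$ this implies $w_x\geq q^{-2}$, and then
\begin{equation}\label{eq:weights}
1\leq w_x^{-2\tau}\leq16,\qquad w_x\geq\frac{\|v\|}{128\,q}.
\end{equation}
By \eqref{eq:penalty}, $\cN_\theta(u)\geq W+\theta(\tau h-32b)$. Thus
\begin{equation}\label{eq:lower}
\sum_kQ_k^s=\Lambda\cN_\theta(u)\geq\Lambda W+\theta\tau qh-J/8.
\end{equation}

{\it Step 2: comparing $Q_k$ with $R_k$.} Let $u^*$ retain the vectors $u_{x,\phi(x)}$ and be zero elsewhere. Then $Q_k(u^*)\leq\min(Q_k,R_k)$. Writing $t_+:=\max(t,0)$, we get from \eqref{eq:sum}
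$$
\sum_k(Q_k-R_k)_+\leq\sum_k\big(Q_k-Q_k(u^*)\big)\leq qh+2\|v\|\sum_x\ip{r_x}{e}.
$$
Moreover,
$$
\ip{r_x}{e}\leq\frac{\ip{r_x}{v_x}}{w_x}+\frac{\|r_x\|^2}{2w_x}+\frac{w_x}2\Big\|e-\frac{v_x}{w_x}\Big\|^2\leq\frac{3h_x}{2w_x}+w_x-\ip{v_x}{e}.
$$
By \eqref{eq:weights}, $\|v\|\sum_x\ip{r_x}{e}\leq192qh+J$. Consequently,
\begin{equation}\label{eq:l1}
\sum_k|R_k-Q_k|=O(J+qh).
\end{equation}

{\it Step 3: the $R_k$ are nearly equal.} Lemma \ref{lem:flat} and concavity give
$$
\Lambda W+O(\tau q^{-1/2})\geq q^\tau T(w)^s=q(\bar Q+J/q)^s\geq q\bar Q^s+J/2.
$$
Insert this in \eqref{eq:lower}, and bound $\sum Q_k^s$ from above by \eqref{eq:amgm} with $z=Q_k/\bar Q$. We get
$$
\tau\bar Q^s\sum_k\Big(\sqrt{Q_k/\bar Q}-1\Big)^2+\frac38J+\theta\tau qh=O(\tau q^{-1/2}).
$$
Hence $J+qh=O(q^{-1/2})$, and $\bar Q=(T(w)-J)/q\geq1/2$. It follows that every $Q_k$ equals $\bar Q(1+O(q^{-1/4}))$. By \eqref{eq:l1}, so does every $R_k$.

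{\it Step 4: conclusion.} We now have $R_k^{-\tau}=\bar Q^{-\tau}+O(\tau q^{-1/4})$ and $s\bar Q^{-\tau}\geq1/2$. By concavity and \eqref{eq:l1},
\begin{align*}
\sum_kQ_k^s&\leq\sum_kR_k^s-s\sum_kR_k^{-\tau}(R_k-Q_k)\\
&\leq\Phi(s)W-J/2+O(\tau q^{-1/4})(J+qh).
\end{align*}
Comparison with \eqref{eq:lower} yields
$$
(\Lambda-\Phi(s))W\leq-\tfrac38J-\theta\tau qh+O(\tau q^{-1/4})(J+qh).
$$
The right side is nonpositive once $q$ exceeds an absolute constant. This proves \eqref{eq:goal} for large even $q$.

\subsection{An entropy formula for $D$}
The following lemma holds for all $q$. It is needed both for $q=2$ and for Proposition \ref{prop:tight}. Consider a function $\phi\colon\efq\to\efq$ and a random triple $(K,X,X')$ in $\efq^3$ such that $X$ and $X'$ have the same law and $\phi(X)+KX=\phi(X')+KX'$ always. We call the resulting point
$$
(\mu_1,\mu_2):=\big(H(K,X,X')-H(X)-\log q,\ H(K)-H(X)\big)
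$$
{\it admissible}. The admissible points form a compact set.

\begin{lemma}\label{lem:dual}
For every $s\in[1/2,1]$, $D(s)$ is the maximum of $\mu_1+(\frac1s-1)\mu_2$ over admissible points. In particular, $D$ is convex as a function of $1/s$.
\end{lemma}

\begin{proof}
We use Gibbs' inequality $\log\sum_ic_i\geq H(I)+\E\log c_I$, which is an equality when the law of $I$ is proportional to $c$. Write $Q_k=Q_k(\phi,w)$. For any triple as above, two applications give
$$
\frac1s\log\sum_kQ_k^s\geq\frac{H(K)}s+\E\log Q_K\geq\frac{H(K)}s+H(X,X'|K)+2\E\log w_X.
$$
Taking $w_x=\Pr(X=x)^{1/(2s)}$ shows that $D(s)\geq\mu_1+(\frac1s-1)\mu_2$.

Conversely, let $(\phi,w)$ attain $\Phi(s)$, with $\sum w_x^{2s}=1$. Give each colliding triple $(k,x,x')$ probability $Q_k^{s-1}w_xw_{x'}/\Phi(s)$. Both displayed inequalities become equalities, and Gibbs' inequality gives $2\E\log w_X\leq-H(X)/s$. This proves the reverse inequality.
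\end{proof}

\subsection{The case $q=2$}
Here $\Phi(s)=\max_tF_s(t)$. We first locate the minimizer. The lower bound $D^0(s):=\frac1s\log\frac{4^s+2^s}2-1\leq D(s)$, obtained from $t=1$, is strictly increasing by the power mean inequality. For $w=(1+\varepsilon,1-\varepsilon)$ with $|\varepsilon|\leq1$,
$$
\sum_kQ_k(\phi,w)^s\leq(4^s+2^s)\Big(1+\frac{s\varepsilon^2}{1+2^s}\Big),\qquad\sum_xw_x^{2s}\geq2\big(1+s(2s-1)\varepsilon^2\big).
$$
As $1/(1+2^{0.7})<0.4$, we get $D(0.7)=D^0(0.7)=0.56006\ldots$. On the other hand, $F_{0.68}(1/2)=2.08666\ldots$ gives $D(0.68)>0.5605$. By Lemma \ref{lem:dual} and the monotonicity of $D^0$, the minimizer $s$ lies in $[0.68,0.7]$. Since $D^0(0.68)\leq D(s)\leq D(0.7)$,
\begin{equation}\label{eq:D2}
0.558<D_2<0.561,\qquad2.084<\Phi(s)<2.132.
\end{equation}

Let $\psi(S,\Delta):=(S+\Delta)^s+(S-\Delta)^s$ and $Z:=1.4^{2s}+0.6^{2s}=\psi(1.16,0.8)$. Then $2.079<Z<2.091$, so $0.99<\Phi(s)/Z<1.03$. In the expansion
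\begin{equation}\label{eq:series}
\psi(S,\Delta)=2S^s-s\tau S^{s-2}\Delta^2-\cdots,
\end{equation}
every positive power of $\Delta^2$ has a negative coefficient. Take $\xi$ to be $(1.4,0.6)$ or $(0.6,1.4)$ with equal probabilities, divided by $(Z/2)^{1/(2s)}$.

In proving \eqref{eq:goal}, we may assume by symmetry, scaling and continuity that $w_0\geq w_1>0$ and $w_0^2+w_1^2=1$. We may also assume that $\phi=0$, because interchanging $u_{x,0}$ and $u_{x,1}$ for one $x$ interchanges $Q_0$ and $Q_1$ and preserves $\cN$. Put
\begin{gather*}
\hat v_x:=v_x/w_x,\qquad\hat r_x:=r_x/w_x,\qquad z_x:=\hat v_x-2\hat r_x,\qquad\zeta_x:=\ip{z_x}{\hat v_x},\\
y_x:=w_x^2,\qquad\beta_x:=b_x/y_x,\qquad m:=w_0w_1,\qquad\delta:=1-\ip{\hat v_0}{\hat v_1}.
\end{gather*}
Then $0\leq\zeta_x\leq1$, and $\|z_x\|^2=1-2\beta_x$ gives $0\leq2\beta_x\leq1-\zeta_x^2$. Direct expansion shows that
\begin{align*}
\sum_kQ_k(u)^s&=\psi\big(1+m-b-m\delta,\ m\ip{z_0}{z_1}\big),\\
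\cN(u)&=\frac1Z\sum_xy_x^s\,\psi(1.16-0.32\beta_x,\ 0.8\zeta_x).
\end{align*}

Let $\nu:=\sum_x(1-\zeta_x)$. Since $\|\hat r_x\|^2\leq\ip{\hat r_x}{\hat v_x}=(1-\zeta_x)/2$ and $\ip{\hat r_0}{\hat r_1}\geq0$,
$$
1-\ip{z_0}{z_1}\leq\delta+\nu+2\ip{\hat r_0-\hat r_1}{\hat v_1-\hat v_0}\leq\delta+\nu+2\sqrt{\nu\delta}\leq\tfrac76\nu+7\delta.
$$
The function $t\mapsto1-(1-t)_+^2$ on $[0,\infty)$ is concave and nondecreasing, vanishes at $0$, and is at most $2t$. Applying it gives
\begin{equation}\label{eq:zz}
1-\ip{z_0}{z_1}^2\leq\tfrac76\sum_x(1-\zeta_x^2)+14\delta.
\end{equation}
For $S\leq1+m$ we have $\partial\psi/\partial S\geq2sS^{-\tau}\geq2s(1-\tau m)$. By \eqref{eq:series}, $\psi(1+m,\Delta)$ is concave in $\Delta^2$, and its slope at $m^2$ has absolute value at most $s\tau\ln(1+2m)/(2m)$. So, with $\ell:=\frac m2\ln(1+2m)$,
$$
\sum_kQ_k(u)^s\leq\psi(1+m,m)+s\tau\ell\big(1-\ip{z_0}{z_1}^2\big)-2s(1-\tau m)(b+m\delta).
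$$
Substitute \eqref{eq:zz}. The coefficient of $\delta$ is negative, because $7\tau\ln2<2-\tau$. Therefore
$$
\Phi(s)\cN(u)-\sum_kQ_k(u)^s\geq Y+E_0+E_1,
$$
where $Y:=\Phi(s)(y_0^s+y_1^s)-\psi(1+m,m)\geq0$ by the definition of $\Phi$, and, omitting the subscript $x$,
$$
E:=\frac{\Phi(s)}Zy^s\big[\psi(1.16-0.32\beta,0.8\zeta)-Z\big]-\tfrac76s\tau\ell(1-\zeta^2)+2s(1-\tau m)\beta y.
$$
This is concave in $\beta$, so it suffices to bound it at the two endpoints. Note that $m^2=y(1-y)$.

Suppose that $\beta=0$. By \eqref{eq:series}, the first term of $E$ is at least
$$
0.99\cdot0.64\cdot1.16^{-1.32}\,s\tau y^s(1-\zeta^2)\geq0.52\,s\tau y^s(1-\zeta^2).
$$
Also $\ln(1+2m)\leq2m/\sqrt{1+2m}\leq\sqrt m$, and $y^{0.05}(1-y)^{0.75}<0.84$, the maximum being at $y=1/16$. Hence $\frac76\ell\leq0.49\,y^{0.7}\leq0.49\,y^s$, and $E\geq0$.

Suppose that $2\beta=1-\zeta^2$. The bracket in $E$ equals $(1+0.4\zeta)^{2s}+(1-0.4\zeta)^{2s}-Z$, which is convex in $\zeta^2$ by the binomial series. Its tangent at $\zeta^2=1$ bounds it below by
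$$
-0.4s\,(1.4^{2s-1}-0.6^{2s-1})(1-\zeta^2)\geq-0.0922\,(1-\zeta^2).
$$
We have $\ell\leq y(1-y)$, $m+\frac76(1-y)\leq(7+\sqrt{85})/12<1.36$ and $s-1.36\,s\tau>0.38$. Thus
$$
E\geq(1-\zeta^2)\big(0.38\,y-0.095\,y^{0.68}\big).
$$

It follows that $E_x\geq0$ if $y_x\geq1/65$, and $E_x>-0.006$ otherwise. As $y_0\geq1/2$, only the case $y_1<1/65$ remains. Then $t:=w_1/w_0<1/8$, and $(1+t)^{2s}+(1+t^2)^s\leq2+2st+2s^2t^2$ gives
$$
Y\geq y_0^s\big(0.084+2.084\,t^{1.4}-1.4\,t-t^2\big).
$$
The expression in parentheses decreases on $[0,1/8]$ and exceeds $0.0067$ at $1/8$. Since $y_0>64/65$, we get $Y>0.006$. This proves \eqref{eq:goal} for $q=2$. \qed

\section{Proof of Proposition \ref{prop:tight}}

We construct a function on a subset of $\efq^n$ with many collisions for a certain set of vectors $\bk$, and then spread both sets by the standard method of random translates.

The point $(0,\log q)$ is admissible: take $K$ uniform and $X=X'$ constant. Together with Lemma \ref{lem:dual}, this shows that for every $\lambda\geq0$ some admissible point has $\mu_1+\lambda\mu_2\geq D_q$. By the separation theorem, the convex hull of the admissible points meets $\{\mu_1\geq D_q,\ \mu_2\geq0\}$. Mixing in a little of $(0,\log q)$, we get a convex combination $(\mu_1,\mu_2)$ of admissible points with
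$$
\mu_1>D_q-\varepsilon,\qquad\mu_2>0.
$$
By continuity, we may take its coefficients and the laws of its triples to be rational.

Let $n\to\infty$ through sufficiently divisible integers. Split the coordinates into blocks, one for each point in the combination, with lengths proportional to the coefficients. Let $F\colon\efq^n\to\efq^n$ apply to each coordinate the function $\phi$ of its block. Let $\cT$ be the set of triples $(\bk,\bx,\bx')$ whose empirical distribution on each block is the law of that block. All of them satisfy $F(\bx)+\bk\odot\bx=F(\bx')+\bk\odot\bx'$.

Let $U$ be the set of vectors $\bk$ occurring in $\cT$, and let $S$ be the set of vectors $\bx$ (equivalently, $\bx'$). By symmetry, each $\bk\in U$ lies in $|\cT|/|U|$ triples. Stirling's formula gives
$$
|\cT|/|S|=q^n2^{n\mu_1+o(n)},\qquad|U|/|S|=2^{n\mu_2+o(n)}\to\infty.
$$

Choose $\bt_1,\ldots,\bt_M\in\efq^n$ independently and uniformly, where $M:=\lceil q^n/(8|S|)\rceil$. Say that $(\bk,\bx,\bx')\in\cT$ {\it survives in copy $j$} if neither $\bx+\bt_j$ nor $\bx'+\bt_j$ lies in any $S+\bt_i$ with $i\neq j$. This fails with probability at most $2(M-1)|S|/q^n\leq1/4$. Fix the translates so that it fails for at most a quarter of all pairs of a triple and an index. Let $U_j$ consist of those $\bk\in U$ for which at least half of the triples survive in copy $j$. Then $\sum_j|U_j|\geq M|U|/2$.

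Next choose $\bl_1,\ldots,\bl_M\in\efq^n$ independently and uniformly. If $\bx\in S$ and $\bx+\bt_j$ lies in only one of the translates, set
$$
f(\bx+\bt_j):=F(\bx)-\bl_j\odot(\bx+\bt_j).
$$
Set $f:=0$ elsewhere. At the former points, $g_{\bk+\bl_j}(\bx+\bt_j)=F(\bx)+\bk\odot\bx+\bk\odot\bt_j$. So each triple $(\bk,\bx,\bx')$ surviving in copy $j$ gives a colliding pair for $g_{\bk+\bl_j}$, and different copies give different pairs.

For fixed $\bk\in\efq^n$, the number of $j$ with $\bk-\bl_j\in U_j$ is a sum of independent indicators, with mean at least $|U|/(16|S|)\to\infty$. By Chebyshev's inequality, it is at least $|U|/(32|S|)$ with probability $1-o(1)$. Hence, for some choice of the $\bl_j$, a fraction $1-o(1)$ of all $\bk$ satisfy $Q_{\bk}(f,1)\geq|\cT|/(64|S|)$. For these,
$$
H_2(\gk(\bA))\leq\log(q^n)-n\mu_1+o(n).
$$
For the others, $H_2(\gk(\bA))\leq\log(q^n)$. This proves the first assertion.

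The bounds on $D_2$ are in \eqref{eq:D2}. For even $q$, the lower bound on $\log(2-1/q)-D_q$ follows by comparing the first assertion with Theorem \ref{thm:even}. For the upper bound, we may assume that $q$ is large. Constant weights give $\Phi_0\geq(2q-1)^s\geq q/2$ at the minimizer $s$, so Lemma \ref{lem:flat} yields $D_q\geq\log(2-1/q)-O(\tau q^{-3/2})$. Since $\tau<1/\log q$, the proof is complete. \qed

\end{document}
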